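\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}

\title{Sharp Gr\"onwall exponents in the Wasserstein convergence bound\\ of conditional diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When the learned score of a diffusion model is one-sided Lipschitz, the 2-Wasserstein error of the reverse stochastic differential equation is at most the score error times a Gr\"onwall factor $M$, the exponential of the integrated Lipschitz constant. This was shown by Kwon, Fan and Lee, and by Li for the conditional model CARD. We determine which power of $M$ is needed. Once the output is projected onto a ball that carries the data, $M$ can be replaced by $M^{1/2}$ with a dimension-free constant, and by $M^{1/4}$ in every fixed dimension with a prefactor polynomial in the radius and the Lipschitz constant. Both bounds remain linear in the score error and require no convexity, smoothness or functional inequality for the data. Under the light-tail hypothesis of Li's theorem, the projection can be omitted at a logarithmic cost. Explicit examples show that $1/2$ and $1/4$ are optimal in their respective settings, and that the exponent $1$ cannot be lowered without control of the generated tails. The fourth root comes from a Morse-theoretic estimate of how fast the mountain passes of a density rise under the heat flow.
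\end{abstract}

\tableofcontents

\section{Introduction}
A diffusion model \cite{ho,song} learns the scores of noisy versions of the data and generates samples by running a stochastic differential equation (SDE) backwards in time. The classification and regression diffusion model (CARD) \cite{card} does this conditionally on a covariate, and centres the noise at a pre-trained estimate of the conditional mean. A basic question is how much of the training error survives in the generated distribution.

The main theorem of Li \cite{li}, which adapts \cite{kwon} to CARD, answers this question in the 2-Wasserstein distance. If the learned score has one-sided Lipschitz constant $l_2(t)$, an error made at time $t$ is multiplied by
\[
M(t)=\exp\Big\{\int_0^t\big(l_1(u)+\beta_ul_2(u)\big)\,du\Big\},
\]
where $\beta$ is the noise schedule and $l_1\ge\beta/2$ is the Lipschitz constant of the forward drift. The linear dependence on the error cannot be improved. The factor $M$, however, is very large for multimodal data: for two modes of width $\sigma$ at distance $2$, it is about $\exp(1/\sigma^2)$. It measures the worst separation of two trajectories. We show that distributions separate much more slowly than trajectories, and we find the exact exponents.

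\subsection{Main contributions}
Let $\varepsilon^2$ be the score matching loss plus the initialization error, and let $M_*=\max_tM(t)$. For this summary, suppose that the data lie in a ball of radius $R$ and that the output is projected onto that ball. The theorems themselves allow unbounded data and keep track of the time at which errors are made.

\medskip\noindent\textbf{A dimension-free square root.}
Theorem \ref{thm:half} gives $W_2\le CR\,M_*^{1/2}\varepsilon$ with an absolute constant $C$.

\medskip\noindent\textbf{A fourth root in every fixed dimension.}
If $l_2\le L$, Theorem \ref{thm:quarter} gives $W_2\le C_d(1+R^2L)^{Cd}R\,M_*^{1/4}\varepsilon$. Corollary \ref{cor:tails} transfers both bounds to the unprojected sampler under the tail hypothesis of \cite{li}.

\medskip\noindent\textbf{Matching lower bounds.}
Theorem \ref{thm:lower} shows that the fourth root is optimal up to powers of $\log M_*$, already on the line. Among bounds that depend only on $R$, $M_*$ and $\varepsilon$, the square root is optimal up to a constant. Without projection or tail control, the full factor $M_*$ is attained up to logarithms.

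\subsection{Related Work}
\noindent\textbf{Wasserstein bounds for diffusion models.}
The closest results are \cite{kwon,li}. Like ours, they assume regularity of the learned score and measure its error under the forward marginals. The discrete-time analyses \cite{beyler,intrinsic} also propagate such errors through a Lipschitz condition on the network. Other works use structure of the data, such as log-concavity and its relaxations \cite{gao,bruno,koike}. Dupuis et al.\ \cite{dupuis} obtain a $W_2$ bound for data with a log-Sobolev inequality, and a $W_1$ bound for dissipative networks by reflection coupling. Lyu and Huang \cite{lyu} replace the global Lipschitz constant by a radial profile with a contractive tail; their conversion to $W_2$ has the order of the square root of the score error. Zhou \cite{zhou} shows that small score error alone does not give Wasserstein convergence of Euler samplers. We are not aware of an earlier bound for the reverse SDE and general data that is linear in the score error and has a power of $M$ below one.

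\medskip\noindent\textbf{Origins of the tools.}
The probability flow ordinary differential equation (ODE) contains half the score, so its Gr\"onwall estimate contains $l_2/2$. This underlies Lipschitz transport along the heat flow \cite{km} and error bounds for deterministic samplers \cite{albergo,benton}. For the exact score, related estimates control Poincar\'e constants along localization and renormalization flows \cite{ce,serres}. Our Lemma \ref{lem:energy} needs regularity of an approximate score only; it was suggested by the forward--backward martingale decomposition of Lyons and Zheng \cite{lz}. Bounding the error of a test function through its posterior means and their variances is the approach of Giapitzakis et al.\ \cite{gmrr}, who study total variation and bounded statistics. The passage from variance bounds to $W_2$ is in the spirit of transportation--variance inequalities \cite{liu}. The relation between mountain-pass heights and spectral gaps, and its proof by chains of cubes, is classical \cite{hks,menz}. The main new step is Lemma \ref{lem:pass}, which bounds the evolution of these heights in terms of the learned score.

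\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $B_r$ for the closed centred ball of radius $r$, and $W_2(\mu,\nu)=\inf(\E|X-Y|^2)^{1/2}$, the infimum being over couplings. The image of a measure $\mu$ under a map $\Phi$ is $\Phi\mu$. The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripts, as in $C_d$, indicate further dependence.

\subsection{Organization}
Section \ref{sec:back} recalls CARD and the known bound. Section \ref{sec:upper} states the upper bounds and outlines their proofs, and Section \ref{sec:lower} states the lower bounds. Complete proofs are in Appendices \ref{app:A}--\ref{app:C}.

\section{Background}\label{sec:back}
\noindent\textbf{CARD.}
Fix a covariate $\mathbf x$ and let $f=f_\phi(\mathbf x)\in\R^d$ be the pre-trained mean. Let $q_0$ be the conditional law of the response, given either $\mathbf x$ or $f_\phi(\mathbf x)$. The forward process, with marginals $q_t$, is
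\[
dy=-\tfrac12\beta_t(y-f)\,dt+\sqrt{\beta_t}\,dw .
\]
Given a score estimate $s_\theta(y,t)$, which may depend on the covariate, the sampler starts from $p_T=N(f,I)$ and solves
\begin{equation}\label{eq:rev}
dy=-\beta_t\big[\tfrac12(y-f)+s_\theta(y,t)\big]dt+\sqrt{\beta_t}\,d\bar w
\end{equation}
from $t=T$ down to $t=0$. Its marginals are $p_t$. The unconditional model is the case $f=0$.

\medskip\noindent\textbf{The known bound.}
Put $H(t)=\E_{q_t}|s_\theta(\cdot,t)-\nabla\log q_t|^2$. For a smooth one-sided Lipschitz $s_\theta$, and positive smooth densities $q_t,p_t$ that are $O(\exp(-|y|^m))$ for some $m>0$, Theorem 1 of \cite{li} states that
\begin{equation}\label{eq:known}
W_2(q_0,p_0)\le\int_0^T\beta_tM(t)\sqrt{H(t)}\,dt+M(T)\,W_2(q_T,p_T).
\end{equation}
By Cauchy--Schwarz the integral is at most $\mathcal M\,(\frac12\int_0^T\beta_tH\,dt)^{1/2}$, where $\mathcal M^2=2\int_0^T\beta_tM^2\,dt$. This is Corollary 1 of \cite{li}.

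\section{Upper Bounds between Original and Generated Distributions}\label{sec:upper}
\subsection{Assumptions}
\begin{assumption}\label{as:data}\textbf{(Schedule and data).}
The schedule $\beta$ is positive and continuous on $[0,T]$, and $q_0$ has a finite second moment.
\end{assumption}

\begin{assumption}\label{as:score}\textbf{(Score estimator).}
The map $s_\theta$ is Borel. On compact subsets of $\R^d\times(0,T]$ it is bounded and Lipschitz in $y$. For some $l_2\in L^1(0,T)$,
\[
\langle s_\theta(y,t)-s_\theta(y',t),\,y-y'\rangle\le l_2(t)\,|y-y'|^2\qquad\text{for all }y,y',t.
\]
The solution of \eqref{eq:rev}, which then exists uniquely on $(0,T]$, has an almost sure limit as $t\downarrow0$.
\end{assumption}

The last condition only serves to define $p_0$. It is automatic when $s_\theta$ is smooth up to $t=0$, as in \cite{li}.

\subsection{Convergence bounds within the Wasserstein metric}
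For $R>0$ let $\Pi$ be the projection onto the ball $\{|y-f|\le R\}$, and let $\eta=q_0(|y-f|>R)$. Define
\begin{align*}
G(t)&=\max_{0\le t'\le t}\exp\int_0^{t'}\beta_ul_2(u)\,du,\\
\cL(t)&=\frac12\int_t^T\beta_uH(u)\,du+\KL(q_T\|p_T)+\eta\log\frac e\eta .
\end{align*}
Thus $1\le G(t)\le\max_{u\le t}M(u)$, and $\cL(t)$ is the error that the sampler has accumulated on reaching time $t$. For data in the ball, $\eta=0$, the last term vanishes and $\Pi q_0=q_0$. For $\kappa>0$ put
\begin{equation}\label{eq:B}
\cB_\kappa=\sqrt{\cL(0)}+\int_0^T\sqrt{\cL(t)}\;d\big(G(t)^\kappa\big)\ \le\ G(T)^\kappa\sqrt{\cL(0)} .
\end{equation}
An error made at time $t$ is amplified in $\cB_\kappa$ by at most $G(t)^\kappa$.

\begin{theorem}\label{thm:half}
Under Assumptions \ref{as:data} and \ref{as:score}, for every $R>0$,
\[
W_2(\Pi q_0,\Pi p_0)\le CR\,\cB_{1/2}\le CR\,G(T)^{1/2}\sqrt{\cL(0)} .
\]
\end{theorem}

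\begin{theorem}\label{thm:quarter}
Suppose in addition that $l_2\le L$ for some $L\ge0$, and let $A_d=C_d(1+R^2L)^{Cd}$. Then
\[
W_2(\Pi q_0,\Pi p_0)\le A_dR\,\cB_{1/4}\le A_dR\,G(T)^{1/4}\sqrt{\cL(0)} .
\]
\end{theorem}

In other words, $l_2$ in the exponent of \eqref{eq:known} is replaced by $l_2/2$ and by $l_2/4$. Differentiating $\exp(2\int_0^t\beta l_2)$ shows that $G(T)^2\le1+L\mathcal M^2$, so the same roots apply to the constant $\mathcal M$. The radius $R$ is that of the residual $y-f$, so it decreases as the pre-trained mean improves.

The decay hypothesis of \cite{li} implies the tail condition in the next statement, in which nothing is projected.

\begin{corollary}\label{cor:tails}
Let Assumptions \ref{as:data} and \ref{as:score} hold. Suppose that, for some $A\ge1$ and $r_0,m>0$ and all $r>0$, both $q_0$ and $p_0$ give mass at most $A\exp(-(r/r_0)^m)$ to $\{|y-f|>r\}$. Suppose that $\frac12\int_0^T\beta_tH\,dt+\KL(q_T\|p_T)\le\varepsilon^2$ with $0<\varepsilon\le\frac12$, and set $R=r_0(8\log(A/\varepsilon))^{1/m}$. Then
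\[
W_2(q_0,p_0)\le C_mR\,G(T)^{1/2}\varepsilon,\qquad\text{and, if }l_2\le L,\qquad W_2(q_0,p_0)\le C_mA_dR\,G(T)^{1/4}\varepsilon .
\]
\end{corollary}

These bounds improve \eqref{eq:known} when $G$ is large, which is the multimodal regime. When $G$ is of order one, \eqref{eq:known} may be smaller, since it has no factor $R$ and measures the initialization error in $W_2$.

\subsection{Overview of Proof Idea}
Let $W$ be the distance to be bounded, and take $R=1$. Optimal transport provides a test function $\varphi$ whose means under the two laws differ by at least $W^2/2$, and whose gradient has $L^2(q_0)$ norm at most $2W$. By Girsanov's theorem, the difference of the means is essentially at most $\varepsilon$ times the standard deviation of $\varphi$ under $q_0$. A Poincar\'e inequality with constant $C_P$ would therefore give $W\lesssim\sqrt{C_P}\,\varepsilon$.

The data need not satisfy any Poincar\'e inequality. However, an accurate one-sided Lipschitz score forces an approximate one. Transporting $\varphi$ along the learned ODE gives such an inequality with constant $G$, and hence Theorem \ref{thm:half}. The ODE is used only in the proof.

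In fixed dimension, the only obstruction of exponential size to a Poincar\'e inequality is a low pass between two regions of high density. At a pass the gradient of $\log q$ vanishes and its Hessian has just one positive eigenvalue. So the heat flow raises the logarithmic height of the pass at rate $\frac12\Delta\log q\le\frac12\lambda_{\max}(\nabla^2\log q)$. The learned score controls this eigenvalue wherever the density is well above $\varepsilon^2$. Since all passes have disappeared at large noise, they were never deeper than about $G^{-1/2}$. This gives the constant $G^{1/2}$, and hence Theorem \ref{thm:quarter}.

\section{Lower Bounds between Original and Generated Distributions}\label{sec:lower}
We constrain $\max_tM(t)$ below. This also constrains $G(T)$, so the exponents are optimal in terms of either quantity.

\begin{theorem}\label{thm:lower}
Take $\beta\equiv1$, $l_1\equiv\frac12$ and $f=0$. For every sufficiently large $\Lambda$ the following models $(q_0,s_\theta,T)$ exist. Each satisfies Assumptions \ref{as:data} and \ref{as:score}, has $\max_tM(t)\le\Lambda$, and has data supported in $B_R$ with $R\le3$.
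\begin{enumerate}
\item[(a)] For every $d$ and every $0<\varepsilon\le(\Lambda\log\Lambda)^{-1/2}$, a model with $l_2\le\log^2\Lambda$, $\cL(0)\le\varepsilon^2$ and
\[
W_2(q_0,\Pi p_0)\ge c\,\Lambda^{1/4}(\log\Lambda)^{-3/4}\,\varepsilon .
\]
\item[(b)] For every $\varepsilon>0$ small enough in terms of $\Lambda$, a model in some dimension $d$ with $\cL(0)\le\varepsilon^2$ and
\[
W_2(q_0,\Pi p_0)\ge c\,\Lambda^{1/2}\varepsilon .
\]
\item[(c)] A model with $d=1$, $l_2\le2\log\Lambda$, $\cL(0)\le1/\log\Lambda$ and $W_2(q_0,p_0)\ge\Lambda(\log\Lambda)^{-C}$.
\end{enumerate}
\end{theorem}

For the models in (a), the prefactor $A_d$ is a power of $\log\Lambda$, so Theorem \ref{thm:quarter} is sharp up to such powers. Part (b) shows that Theorem \ref{thm:half} is sharp up to a constant. Part (c) shows that some tail control is necessary for any exponent below one. The three mechanisms are different. In (a), mass crosses a low pass. In (b), it slides along a curve of length about $\Lambda^{1/2}$ folded inside a fixed ball. In (c), a few trajectories escape.

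\section*{Conclusions}
The Gr\"onwall factor in the 2-Wasserstein bound for CARD has optimal exponent $1$ when the generated tails are uncontrolled. After projection, the optimal exponent is $1/2$ with a constant depending only on the radius, and $1/4$ with a prefactor that, in each dimension, is polynomial in the Lipschitz constant. Our results concern the continuous-time sampler. The examples in Theorem \ref{thm:lower}(b) have both $d$ and $L$ large, and we do not know whether a prefactor polynomial in $d$ and $L$ jointly permits an exponent below $1/2$.

\appendix
\section{Proof details of the dimension-free bound}\label{app:A}
\subsection{Reduction to the heat flow and to bounded data}\label{app:red}
We may assume $\cL(0)<\infty$. Let $\gamma_t=\exp(-\frac12\int_0^t\beta)$ and change variables by
\begin{equation}\label{eq:change}
x=\frac{y-f}{R\gamma_t},\qquad \tau=\frac{\gamma_t^{-2}-1}{R^2},\qquad S_\tau(x)=R\gamma_t\,s_\theta(y,t),\qquad \ell(\tau)=R^2\gamma_t^2\,l_2(t).
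\end{equation}
From now on everything is indexed by $\tau\in[0,\tau_T]$. The ball becomes $B_1$. The forward process $X_\tau$ is a Brownian motion started from $q_0$; call its law $Q$ and its score $\sigma_\tau=\nabla\log q_\tau$. The sampler, with law $P$, starts from $N(0,(\tau_T+R^{-2})I)$ and has drift $S_\tau$ and unit diffusion in reversed time. The field $S_\tau$ is one-sided Lipschitz with constant $\ell(\tau)$. Put
\[
\cE(\tau)=\|S_\tau-\sigma_\tau\|_{L^2(q_\tau)},\qquad g(\tau)=\exp\int_0^\tau\ell .
\]
Then $\cE^2d\tau=\beta H\,dt$ and $\ell\,d\tau=\beta l_2\,dt$. So $G$ is the running maximum of $g$, and $\cL$ and $\cB_\kappa$ are unchanged.

We use two standard facts. The first is de Bruijn's identity. For two heat flows $\mu_\tau,\nu_\tau$ and $0<a<b$ with $\KL(\mu_a\|\nu_a)<\infty$,
\begin{equation}\label{eq:db}
\KL(\mu_a\|\nu_a)=\KL(\mu_b\|\nu_b)+\frac12\int_a^b\E_{\mu_\tau}|\nabla\log\mu_\tau-\nabla\log\nu_\tau|^2\,d\tau .
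\end{equation}
The second is Girsanov's theorem with localization (see \cite[Section 5]{chen}): the laws of the paths on $[\tau,\tau_T]$ satisfy
\begin{equation}\label{eq:girs}
\KL\big(Q_{[\tau,\tau_T]}\,\big\|\,P_{[\tau,\tau_T]}\big)\le\frac12\int_\tau^{\tau_T}\cE^2+\KL(q_{\tau_T}\|p_{\tau_T}).
\end{equation}
The case $\tau=0$ follows from the case $\tau>0$ by lower semicontinuity.

\medskip\noindent\textbf{Truncation.}
If $\eta>\frac12$, then $\cL(0)\ge\frac12$ and both theorems are trivial. Otherwise let $I$ be the indicator of $\{X_0\in B_1\}$, and let $q^I_\tau$ and $\sigma^I_\tau$ be the law and score of $X_\tau$ given $I$. Since $\sigma_\tau(X_\tau)=\E[\sigma^I_\tau(X_\tau)\mid X_\tau]$, we have
\begin{align*}
\E|S_\tau-\sigma_\tau^I|^2&=\cE(\tau)^2+\E|\sigma_\tau^I-\sigma_\tau|^2,\\
\E\,\KL(q^I_{\tau_T}\|p_{\tau_T})&=\KL(q_{\tau_T}\|p_{\tau_T})+\E\,\KL(q^I_{\tau_T}\|q_{\tau_T}).
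\end{align*}
By \eqref{eq:db}, the two extra terms add $\E\,\KL(q_\tau^I\|q_\tau)$ to the right side of \eqref{eq:girs}. This is the mutual information of $I$ and $X_\tau$, so it is at most the entropy of $I$, which is at most $\eta\log(e/\eta)$. Hence the data $q_0'=q_0(\cdot\mid B_1)$, with the same estimator, have
\begin{equation}\label{eq:trunc}
\cL'(\tau)\le\cL(\tau)/(1-\eta)\le2\cL(\tau).
\end{equation}
Also $W_2(\Pi q_0,q_0')\le2\sqrt\eta\le2\sqrt{\cL(0)}$. We may therefore assume that $q_0$ is supported in $B_1$.

\medskip\noindent\textbf{Extension of the horizon.}
If $\tau_T<1$, set $S_\tau(x)=-x/(\tau+R^{-2})$ and $\ell=0$ on $(\tau_T,1]$, and start from $N(0,(1+R^{-2})I)$. This leaves $p_0$ unchanged. By \eqref{eq:db} it leaves $\cL$ unchanged on $[0,\tau_T]$, and $G$ is constant afterwards. We may therefore assume $\tau_T\ge1$.

\medskip
In the rest of Appendices \ref{app:A} and \ref{app:B} we write $W=W_2(q_0,\Pi p_0)$ and $\varepsilon=\sqrt{\cL(0)}$. We may assume $W>0$, and also $\varepsilon\le1$ because $W\le2$.

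\subsection{From the Wasserstein distance to conditional variances}
\begin{lemma}\label{lem:test}
There is $\varphi\in C^1(\R^d)$ such that $\|\varphi\|_\infty$, $\|\nabla\varphi\|_\infty$ and the Lipschitz constant of $\nabla\varphi$ are at most $C$, and
\[
\int\varphi\,d(q_0-\Pi p_0)\ge\tfrac12W^2,\qquad\|\nabla\varphi\|_{L^2(q_0)}\le2W .
\]
\end{lemma}
\begin{proof}
We use Minty's parametrization. An optimal coupling is concentrated on pairs $(x,y)\in B_1\times B_1$ with $y\in\partial\psi(x)$, for a proper lower semicontinuous convex function $\psi$ \cite[Theorem 2.12]{villani}. The proximal map $J=(\mathrm{id}+\partial\psi)^{-1}$ is a gradient field on $\R^d$, and $2J-\mathrm{id}$ is 1-Lipschitz \cite{bc}. Define $\varphi$ by $\varphi(0)=0$ and $\nabla\varphi(z)=2J(2z)-2z$. This gradient is 2-Lipschitz, and equals $x-y$ at the midpoint of each optimal pair. Consequently $|\nabla\varphi(x)|\le2|x-y|$ and
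\[
\varphi(x)-\varphi(y)\ge|x-y|^2\int_{-1/2}^{1/2}(1-2|s|)\,ds=\tfrac12|x-y|^2 .
\]
Integrate these against the coupling. Finally $|\nabla\varphi|\le8$ on $B_2$, so we may multiply $\varphi$ by a radial cutoff that equals one on $B_{3/2}$ and vanishes outside $B_2$.
\end{proof}

With expectations under $Q$, define
\[
\varphi_\tau(x)=\E[\varphi(X_0)\mid X_\tau=x],\qquad v(\tau)^2=\E\,\Var(\varphi(X_0)\mid X_\tau).
\]
Put also $\varphi_0=\varphi\circ\Pi$, $\varphi_\infty=\E\varphi(X_0)$ and $v(\infty)^2=\Var\,\varphi(X_0)$.

\begin{lemma}\label{lem:reduce}
Let $\kappa>0$ and $A\ge1$. If $v(\tau)\le A\,G(\tau)^\kappa(W+\cB_\kappa)$ for all $\tau\in(0,1]$, then $W\le CA\,\cB_\kappa$.
\end{lemma}
\begin{proof}
With $\mathsf n$ the standard Gaussian density,
\[
v(1)^2=\frac12\iint(\varphi(x)-\varphi(x'))^2\Big[\int\frac{\mathsf n(z-x)\mathsf n(z-x')}{q_1(z)}\,dz\Big]q_0(dx)\,q_0(dx').
\]
By Cauchy--Schwarz the bracket is at least $(\int\sqrt{\mathsf n(z-x)\mathsf n(z-x')}\,dz)^2=e^{-|x-x'|^2/4}\ge1/e$. Thus $v(\infty)^2\le e\,v(1)^2$.

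Let $j$ be the largest integer with $2^j\le G(1)^\kappa$. For $0\le k\le j$ let $s_k$ be the first time at which $G^\kappa=2^k$, and let $s_{j+1}=\infty$. Since $\cL$ is nonincreasing,
\begin{equation}\label{eq:dyadic}
\sum_{k=0}^j2^k\sqrt{\cL(s_k)}\le2\cB_\kappa .
\end{equation}
The variables $\Delta_k=\varphi_{s_k}(X_{s_k})-\varphi_{s_{k+1}}(X_{s_{k+1}})$ are bounded by $C$, and their sum is $\varphi(\Pi X_0)-\varphi_\infty$. Under $Q$ they are reverse martingale increments. So they have mean zero, and
\[
\|\Delta_k\|_{L^2(Q)}\le v(s_{k+1})\le CA\,2^k(W+\cB_\kappa).
\]
For any probability densities $p,q$ we have $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ and $\int(\sqrt p-\sqrt q)^2\le\KL(q\|p)$. Together with \eqref{eq:girs}, this gives
\[
|\E_P\Delta_k|\le2\|\Delta_k\|_{L^2(Q)}\sqrt{\cL(s_k)}+C\cL(s_k).
\]
Sum over $k$ and use Lemma \ref{lem:test} and \eqref{eq:dyadic}. We obtain $W^2\le CA(W+\cB_\kappa)\cB_\kappa$, which implies the claim.
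\end{proof}

\subsection{An energy estimate along the learned flow}
Let $\delta(\tau)=\int_0^\tau g^{1/2}\cE$.

\begin{lemma}\label{lem:energy}
For every $\tau\in(0,1]$ there is a bounded Lipschitz function $F$ such that
\begin{gather}
\|\nabla F\|_\infty\le Cg(\tau)^{1/2},\qquad\|\nabla F\|_{L^2(q_\tau)}\le Cg(\tau)^{1/2}(W+\delta(\tau)),\label{eq:grad}\\
v(\tau)\le\|\varphi(X_0)-F(X_\tau)\|_{L^2(Q)}\le CG(\tau)^{1/2}(W+\delta(\tau)).\label{eq:energy}
\end{gather}
\end{lemma}
\begin{proof}
Choose $a\in(0,\tau)$ so small that $ad\le W^2$ and $g(a)\ge\frac14$. For $s\in[a,\tau]$ let $\Phi_s$ be the flow of $\dot x=-\frac12S(x)$ from time $s$ down to time $a$. By the one-sided Lipschitz condition it is globally defined, with Lipschitz constant at most $(g(s)/g(a))^{1/2}\le2g(s)^{1/2}$.

The flow of $\dot x=-\frac12\sigma(x)$ carries $q_s$ to $q_r$ at each time $r\in[a,s]$. Start both flows from the same point with law $q_s$. In reversed time their distance $D$ grows at rate at most $\frac12\ell D+\frac12|S-\sigma|$, where the last term is evaluated on the exact flow. Gr\"onwall's and Minkowski's inequalities give $W_2(\Phi_sq_s,q_a)\le\delta(s)$. Hence $W_2(\Phi_sq_s,q_0)\le\delta(s)+W$.

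Let $F_s=\varphi\circ\Phi_s$. Then $|\nabla F_s|\le2g(s)^{1/2}|\nabla\varphi|\circ\Phi_s$. Since $\nabla\varphi$ is bounded and Lipschitz, Lemma \ref{lem:test} shows that $F_s$ satisfies \eqref{eq:grad} at time $s$. Moreover $F$ is locally Lipschitz in $(s,x)$ and constant along the learned flow. So $\partial_sF_s=\frac12S_s\cdot\nabla F_s$ almost everywhere.

Now consider
\[
N(s)=\E(\varphi(X_0)-F_s(X_s))^2=\E\varphi(X_0)^2-2\int F_s\varphi_sq_s+\int F_s^2q_s .
\]
Both $q_s$ and $\varphi_sq_s$ solve the heat equation, and for $s\ge a$ they and their derivatives have Gaussian decay. The functions $F_s,\nabla F_s$ are bounded and $S\in L^2(q_s\,ds)$. So $N$ is absolutely continuous and we may integrate by parts:
\begin{align*}
\frac d{ds}\int F_s\varphi_sq_s&=\frac12\int\varphi_s(S_s-\sigma_s)\cdot\nabla F_s\,q_s-\frac12\int\nabla F_s\cdot\nabla\varphi_s\,q_s,\\
\frac d{ds}\int F_s^2q_s&=\int F_s(S_s-\sigma_s)\cdot\nabla F_s\,q_s,\qquad\qquad
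\frac d{ds}\int\varphi_s^2q_s=-\int|\nabla\varphi_s|^2q_s .
\end{align*}
The first two identities give
\[
N'(s)=\int\nabla F_s\cdot\nabla\varphi_s\,q_s+\int(F_s-\varphi_s)(S_s-\sigma_s)\cdot\nabla F_s\,q_s .
\]
The third gives $\int_a^\tau\|\nabla\varphi_s\|^2_{L^2(q_s)}ds\le v(\tau)^2$. Also $N(s)=v(s)^2+\|F_s-\varphi_s\|^2_{L^2(q_s)}$. Therefore $N_*=\max_{[a,\tau]}N$ satisfies
\[
N_*\le N(a)+\sqrt{N_*}\,\Big[\Big(\int_a^\tau\|\nabla F_s\|^2_{L^2(q_s)}ds\Big)^{1/2}+\int_a^\tau\|\nabla F_s\|_\infty\,\cE(s)\,ds\Big].
\]
Here $N(a)\le Cad\le CW^2$, and the bracket is at most $CG(\tau)^{1/2}(W+\delta(\tau))$. Take $F=F_\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:half}}
Use the times $s_k$ of Lemma \ref{lem:reduce} with $\kappa=\frac12$. Cauchy--Schwarz on each interval $[s_k,s_{k+1}]\cap[0,1]$ and \eqref{eq:dyadic} give
\[
\delta(1)\le\sum_{k=0}^j2^{k+1}\sqrt{2\cL(s_k)}\le C\cB_{1/2}.
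\]
By \eqref{eq:energy}, Lemma \ref{lem:reduce} applies with $A=C$. Undoing the scaling multiplies distances by $R$. \qed

\section{Proof details of the fourth-root bound}\label{app:B}
Let $\tau_0=1/(1+R^2L)$. Since $\ell\le R^2L$, we have $G(\tau_0)\le e$ and $\delta(\tau_0)\le C\varepsilon$. This is the only use of the hypothesis $l_2\le L$. In this appendix $K$ denotes a quantity bounded by $C_d\tau_0^{-Cd}$, which may change from line to line.

\subsection{Mountain passes under the heat flow}
Put
\[
k_s(x)=(2\pi s)^{d/2}q_s(x)=\int e^{-|x-y|^2/2s}\,q_0(dy),\qquad u_s=\log k_s .
\]
The function $k_s(x)$ is nondecreasing in $s$. We have $\nabla u_s(x)=(\E[X_0\mid X_s=x]-x)/s$, and $s^3\nabla^3u_s$ is the third central moment of the posterior. As the data lie in $B_1$, for $s\in[\tau_0,1]$,
\begin{equation}\label{eq:u}
|\nabla u_s|\le\frac4{\tau_0}\ \text{ on }B_3,\qquad\|\nabla^3u_s\|\le\frac2{\tau_0^3},\qquad\partial_su_s=\frac12\Delta u_s+\frac12|\nabla u_s|^2+\frac d{2s}.
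\end{equation}

\begin{lemma}\label{lem:hess}
For almost every $s\in[\tau_0,1]$ and all $z\in B_2$,
\[
\lambda_{\max}(\nabla^2u_s(z))\le\ell(s)+1+\frac{K\cE(s)}{\sqrt{k_s(z)}}.
\]
Moreover $\exp\int_{\tau_0}^\tau\max(\ell,0)\le Kg(\tau)/g(\tau_0)$ for $\tau\in[\tau_0,1]$.
\end{lemma}
\begin{proof}
Let $w$ be a unit eigenvector for the top eigenvalue $\lambda$, and let $r=\tau_0^3/4$. For $|x-z|\le r$, \eqref{eq:u} gives $\langle\sigma_s(x+rw)-\sigma_s(x),w\rangle\ge r(\lambda-1)$. The same expression for $S_s$ is at most $r\ell(s)$. Thus
\[
\lambda\le\ell(s)+1+r^{-1}\big(|S_s-\sigma_s|(x)+|S_s-\sigma_s|(x+rw)\big).
\]
Average over $x$ and use Cauchy--Schwarz. Since $k_s\ge e^{-2}k_s(z)$ within distance $2r$ of $z$, the first claim follows.

Next let $\xi$ be a standard Gaussian vector independent of $X_0$. Apply the one-sided Lipschitz condition to the points $X_0\pm\sqrt s\,\xi$ and take expectations. By symmetry,
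\[
\ell(s)\,d\sqrt s\ge\E\langle S_s(X_0+\sqrt s\,\xi),\xi\rangle\ge-\sqrt d\,\big(\sqrt{d/s}+\cE(s)\big),
\]
where we used $\|\sigma_s\|^2_{L^2(q_s)}\le d/s$. Hence $-\ell(s)\le\frac3{2s}+\frac12\cE(s)^2$. The negative part of $\ell$ therefore has integral at most $\frac32\log(1/\tau_0)+\varepsilon^2$ over $[\tau_0,1]$, which proves the second claim.
\end{proof}

Define the height of the pass between $x$ and $x'$ by
\[
b_s(x,x')=\sup_\Gamma\,\min_{z\in\Gamma}k_s(z),
\]
where $\Gamma$ ranges over continuous paths from $x$ to $x'$.

\begin{lemma}\label{lem:pass}
Let $x,x'\in B_1$ and $\tau\in[\tau_0,1]$, and put $m=\min\{k_{\tau_0}(x),k_{\tau_0}(x'),b_\tau(x,x')\}$. Then
\[
m\le K\Big(\frac{g(\tau)}{g(\tau_0)}\Big)^{1/2}\big(b_{\tau_0}(x,x')+\varepsilon^2\big).
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: a generic tilt.}
For $|\vartheta|\le1$ let $u_s^\vartheta(z)=u_s(z)+\vartheta\cdot z$ and $h(s)=\sup_\Gamma\min_\Gamma u_s^\vartheta$. Completing the square shows that $\exp u_s^\vartheta$ is a mixture of isotropic Gaussians with centres in $B_2$. Hence its superlevel sets are compact, its critical points lie in $B_2$, and projecting a path onto $B_2$ does not decrease its values. So paths may be taken in $B_2$. It follows that $h$ is Lipschitz on $[\tau_0,\tau]$ and that
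\[
|h(s)-\log b_s(x,x')|\le2|\vartheta| .
\]
By Sard's theorem for $\nabla u_s$ and Fubini's theorem, almost every $\vartheta$ has the following property: for almost every $s$, all critical points of $u_s^\vartheta$ are nondegenerate. Fix such a $\vartheta$, and call these times regular.

\textbf{Step 2: the pass is a saddle with one positive direction.}
Let $h_*=\log m-2|\vartheta|$. Then $h(\tau)\ge h_*$. Since $k_s$ is nondecreasing in $s$, we also have $u^\vartheta_s(x),u^\vartheta_s(x')\ge h_*$ for all $s\ge\tau_0$.

Let $s$ be regular with $h(s)<h_*$. For small $\alpha>0$, the points $x,x'$ lie in different path components of $\{u_s^\vartheta\ge h(s)+\alpha\}$ and in the same path component of $\{u_s^\vartheta\ge h(s)-\alpha\}$. By \cite[Theorems 3.1, 3.2 and Remark 3.3]{milnor}, the second set deformation retracts onto the first with one cell attached for each critical point at level $h(s)$. The dimension of that cell is the number of positive Hessian eigenvalues. Only a cell of dimension one can join two components. Hence $h(s)$ is the value of $u_s^\vartheta$ at a critical point with exactly one positive eigenvalue.

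\textbf{Step 3: a differential inequality.}
Suppose in addition that $h$ is differentiable at $s$. There are finitely many critical points at time $s$. By the implicit function theorem and compactness, nearby times $s'$ are regular, and their critical points form smooth curves $z_i(s')$ of constant signature. Step 2 applies at these times. So for some curve with exactly one positive eigenvalue, $h(s')=u^\vartheta_{s'}(z_i(s'))$ along a sequence $s'\to s$ with $s'\ne s$. At $z=z_i(s)$ we conclude that
\[
h(s)=u_s^\vartheta(z),\qquad h'(s)=\partial_su_s(z).
\]
At this point $\nabla u_s=-\vartheta$, $\Delta u_s\le\lambda_{\max}(\nabla^2u_s)$ and $k_s(z)\ge e^{h(s)-2}$. By \eqref{eq:u} and Lemma \ref{lem:hess}, the function $Y=e^{h/2}$ satisfies
\[
Y'(s)\le\Big(\frac{\max(\ell(s),0)}4+\frac12+\frac d{4s}\Big)Y(s)+K\cE(s)
\]
for almost every $s$ with $h(s)<h_*$.

Apply Gr\"onwall's inequality from $\tau_0$ to the first time at which $h\ge h_*$; this time is at most $\tau$. Since $\int_0^1\cE\le\sqrt2\,\varepsilon$, the second part of Lemma \ref{lem:hess} gives
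\[
e^{h_*/2}\le K\big(g(\tau)/g(\tau_0)\big)^{1/4}\,(Y(\tau_0)+\varepsilon).
\]
Square this and let $\vartheta\to0$ through admissible values.
\end{proof}

\subsection{Proof of Theorem \ref{thm:quarter}}
Since $\varepsilon\le\cB_{1/4}$, Lemma \ref{lem:reduce} reduces the theorem to
\begin{equation}\label{eq:goal}
v(\tau)^2\le KG(\tau)^{1/2}(W+\varepsilon)^2,\qquad0<\tau\le1 .
\end{equation}
For $\tau\le\tau_0$ this follows from \eqref{eq:energy}. Let $\tau>\tau_0$, and let $F$ be the function of Lemma \ref{lem:energy} at time $\tau_0$. Partition $\R^d$ by a grid of cubes of diameter $\tau_0$. At most $K$ of their closures meet $B_1$. Let $F_U$ be the Lebesgue average of $F$ over a cube $U$, and let $U(x)$ be the cube containing $x$.

\textbf{Step 1: discretization.}
Given $X_0$, the density of $X_{\tau_0}$ on $U(X_0)$ is at least $(2\pi\tau_0)^{-d/2}e^{-1/2}$. By Jensen's inequality and \eqref{eq:energy},
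\begin{equation}\label{eq:disc}
\E(\varphi(X_0)-F_{U(X_0)})^2\le K\,\E(\varphi(X_0)-F(X_{\tau_0}))^2\le K(W+\varepsilon)^2 .
\end{equation}
For cubes of positive mass, choose $x_U\in U\cap B_1$ and put
\[
a_U(z)=\int_Ue^{-|z-y|^2/2\tau}\,q_0(dy),\qquad m_{UV}=\max_{z\in B_1}\min\{a_U(z),a_V(z)\}.
\]
We have $a_U(z)\le a_U(\Pi z)e^{-|z-\Pi z|^2/2\tau}$ and $a_Ua_V/k_\tau\le\min(a_U,a_V)$. Therefore
\begin{equation}\label{eq:var}
\E\,\Var(F_{U(X_0)}\mid X_\tau)=\frac12\sum_{U,V}\frac{(F_U-F_V)^2}{(2\pi\tau)^{d/2}}\int\frac{a_Ua_V}{k_\tau}\,dz\le K\sum_{U,V}m_{UV}(F_U-F_V)^2 .
\end{equation}

\textbf{Step 2: cubes that the posterior confuses are joined by a high pass.}
For $z\in B_1$, the number $a_U(z)$ is within a factor $e^2$ of $q_0(U)e^{-|z-x_U|^2/2\tau}$. Hence $k_\tau\ge e^{-4}a_U(z)$ on the segment $[x_U,z]$. Taking $z$ to attain $m_{UV}$ and joining two segments, we get $b_\tau(x_U,x_V)\ge e^{-4}m_{UV}$. Also $k_{\tau_0}(x_U)\ge e^{-1/2}q_0(U)\ge e^{-1/2}m_{UV}$, and likewise for $V$. Writing $b=b_{\tau_0}(x_U,x_V)$, Lemma \ref{lem:pass} yields
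\begin{equation}\label{eq:m}
m_{UV}\le K\big(g(\tau)/g(\tau_0)\big)^{1/2}(b+\varepsilon^2).
\end{equation}

\textbf{Step 3: chaining along the pass.}
There is a path from $x_U$ to $x_V$ on which $k_{\tau_0}\ge b/2$, and by projection we may take it in $B_1$. The closed cubes that meet it contain a chain $U=U_0,\dots,U_n=V$ of distinct cubes in which consecutive cubes touch. In particular $n\le K$. The concentric cube $3U_i$ contains $U_{i+1}$ and lies within distance $2\tau_0$ of a point of the path. By \eqref{eq:u}, $k_{\tau_0}\ge e^{-8}b/2$ on $3U_i$. The Poincar\'e inequality for Lebesgue measure on $3U_i$ gives
\[
(F_{U_i}-F_{U_{i+1}})^2\le K\int_{3U_i}|\nabla F|^2\,dx\le\frac Kb\,\|\nabla F\|^2_{L^2(q_{\tau_0})}.
\]
Summing along the chain, $b(F_U-F_V)^2\le K\|\nabla F\|^2_{L^2(q_{\tau_0})}$. We also have $|F_U-F_V|\le4\|\nabla F\|_\infty$. By \eqref{eq:grad},
\[
(b+\varepsilon^2)(F_U-F_V)^2\le Kg(\tau_0)(W+\varepsilon)^2 .
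\]
Combine this with \eqref{eq:m} and $g(\tau_0)\le e$. Each of the at most $K$ terms of the last sum in \eqref{eq:var} is then at most $KG(\tau)^{1/2}(W+\varepsilon)^2$. Together with \eqref{eq:disc}, this proves \eqref{eq:goal}. \qed

\subsection{Proof of Corollary \ref{cor:tails}}
We return to the original coordinates. The choice of $R$ gives $R\ge r_0$ and $\eta\le\varepsilon^8$, so $\cL(0)\le2\varepsilon^2$. For $\mu\in\{q_0,p_0\}$,
\[
W_2(\mu,\Pi\mu)^2\le\int_R^\infty2rAe^{-(r/r_0)^m}dr\le C_mr_0^2Ae^{-(R/r_0)^m/2}\le C_mR^2\varepsilon^2 .
\]
The claims follow from Theorems \ref{thm:half} and \ref{thm:quarter} and the triangle inequality. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:C}
We use \eqref{eq:change} without the rescaling by $R$. Thus
\[
\tau=e^t-1,\qquad l_2=(1+\tau)\ell,\qquad M=\sqrt{1+\tau}\,g .
\]
For any fixed data with a finite second moment, convexity of relative entropy gives $\KL(q_\tau\|N(0,(1+\tau)I))\to0$ as $\tau\to\infty$. In each construction $T$ is chosen last, so that the initialization errors are as small as required.

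\subsection{A low pass: proof of (a)}
It suffices to treat $d=1$. In higher dimension, append coordinates that are zero under $q_0$ and use their exact score $-x/\tau$.

Let $h=1/\log\Lambda$ and $a=\varepsilon/2$. Let $q^\pm$ have densities proportional to $e^{-(x\mp1)^2/2h}$ on $[-1,1]$. Put
\[
q_0=\tfrac12(q^++q^-),\qquad q_0'=q_0+a(q^+-q^-),
\]
and let $S_\tau$ be the exact score of $q'_\tau$. The sampler is then the exact reversal for $q_0'$, apart from its initial law. So it converges as $\tau\downarrow0$, its output lies in $[-1,1]$, and $p_0\to q_0'$ in total variation as $T\to\infty$. By \eqref{eq:db} and data processing,
\[
\tfrac12\textstyle\int\cE^2\le\KL(q_0\|q_0')\le-\tfrac12\log(1-4a^2)\le\tfrac23\varepsilon^2 .
\]

The posterior under $q_0'$ at noise level $\tau$ is a mixture of two laws on $[-1,1]$ with densities proportional to $\exp(-\alpha x^2/2+\vartheta x)$. Here $\alpha=1/h+1/\tau$, and the two values of $\vartheta$ differ by $2/h$. Every law of this form is $\alpha$-strongly log-concave, so its variance is at most $1/\alpha$. The derivative of its mean in $\vartheta$ is its variance, so the two means differ by at most $2/(h\alpha)$. The posterior variance is thus at most $1/\alpha+(h\alpha)^{-2}$. Since $\partial_xS_\tau=\Var/\tau^2-1/\tau$, we may take
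\[
\ell(\tau)=(h+\tau)^{-2}-(h+\tau)^{-1}.
\]
This gives $l_2\le h^{-2}$ and $M\le e^{1/h}\,h\sqrt{1+\tau}/(h+\tau)\le\Lambda$.

Let $b=h^{-1/2}e^{-1/2h}$, so that the hypothesis on $\varepsilon$ reads $\varepsilon\le hb$. On $[-h,h]$ the densities of $q_0$ and $q_0'$ lie between $cb$ and $Cb$. For small $h$, the distribution function of $q_0$ exceeds that of $q_0'$ by at least $a/2$ on this interval. Hence the monotone map from $q_0$ to $q_0'$ moves every point of $[-h,0]$ by at least $\min\{h,a/(2Cb)\}\ge c\varepsilon/b$. This map is optimal, so
\[
W_2(q_0,q_0')^2\ge c\,hb\,(\varepsilon/b)^2=c\,h^{3/2}\Lambda^{1/2}\varepsilon^2 .
\]
Taking $T$ large proves (a). \qed

\subsection{A folded curve: proof of (b)}
Fix $\omega\ge10$ and let $\psi(u)=2+\sin\omega u$. For $0\le a\le1$ let $U$ have the log-concave density $\rho_a(u)\propto e^{au}\cos^2(\pi u/2)$ on $[-1,1]$. Let $\mu^a$ be the law on $\R^{1+n}$ of
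\[
\big(U,\ \sqrt{\psi(U)/n}\;\xi\big),\qquad\xi\sim N(0,I_n)\text{ independent of }U .
\]
We construct an estimator with $M\le C\omega^2$ whose loss for the data $\mu^a$ tends to zero as $n\to\infty$. Constants in $O(\cdot)$ may depend on $\omega$, but not on $n$ or $\tau$.

\textbf{Step 1: the estimator.}
Put $r=n\tau$ and $m(u)=r+\psi(u)$. A sample at noise level $\tau$ can be written as $(y,x)=(U+\sqrt\tau\,\zeta,\sqrt{m(U)/n}\,\xi)$, with an independent $\zeta\sim N(0,1)$. Below, $m$ and $\psi'$ without arguments are evaluated at $y$. Let
\[
w=|x|^2-m,\qquad D=2m^2+r\psi'^2,\qquad\nu=(1+r)n^{-1/4}.
\]
We use three truncations.
\begin{itemize}
\item $[\,\cdot\,]$ is the projection of $\R$ onto $[r+1-\nu,\,r+3+\nu]$.
\item $\chi$ is the projection of $\R$ onto $[-\nu,\nu]$ if $r\le4\omega^2$, and onto $[-2-\nu,\,2+\nu]$ if $r>4\omega^2$.
\item $\bar x$ is the projection of $x$ onto the ball of radius $\sqrt{2r+6}$.
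\end{itemize}
For $\tau\le n^{-1/3}$ set
\[
S_\tau(y,x)=-\frac{n\,(0,x)}{[\,|x|^2]}-n\chi(w)V,\qquad V=\frac{(-\psi',\,2\bar x)}D .
\]
For $\tau>n^{-1/3}$ let $S_\tau$ be the score of $\pi_\tau=\mathrm{Law}(U+\sqrt\tau\,\zeta)\otimes N(0,\tau I_n)$. For fixed $n$ these fields are globally Lipschitz, uniformly in $\tau$.

\textbf{Step 2: the one-sided Lipschitz constant.}
Wherever $\chi'(w)\ne0$ we have $\bar x=x$ and $V=\nabla w/D$. So the Jacobian of $-n\chi(w)V$ is
\[
-n\chi'(w)\,\nabla w\nabla w^\top/D-n\chi(w)\nabla V,
\]
and its first part is negative semidefinite. The Jacobian of $-nx/[\,|x|^2]$ is negative semidefinite off the annulus $\{[\,|x|^2]=|x|^2\}$, and is at most $nxx^\top/|x|^4$ on it. For $r\le4\omega^2$ we have $\nabla V=O(1)$, so we may take
\[
\ell=\frac n{(1+r)(1-n^{-1/4})}+O(n^{3/4}).
\]
Its integral over this range is $\log(1+4\omega^2)+o(1)$.

Now let $r>4\omega^2$. From $D\ge2r^2$ and $|\partial_yD|\le C\omega^3r$ we get $\|\nabla V\|\le C\omega^2/r^2$. On the annulus, $\chi'(w)=1$ almost everywhere, and $D\le2(r+3)^2+r^2/4\le3|x|^4$ for large $n$. Take a unit vector $(e_0,e_1)\in\R\times\R^n$ and put $z=x\cdot e_1$. On the annulus, the two remaining parts of the Jacobian have quadratic form at most
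\[
\frac n{|x|^4}\Big(z^2-\frac{(2z-\psi'e_0)^2}3\Big)\le\frac{n\psi'^2e_0^2}{|x|^4}\le\frac{Cn\omega^2}{r^2}.
\]
So we may take $\ell=Cn\omega^2(1+\nu)/r^2$. Its integral over $4\omega^2/n<\tau\le n^{-1/3}$ is at most $C+o(1)$.

For $\tau>n^{-1/3}$, log-concavity and $|U|\le1$ allow $\ell=\min(0,\tau^{-2}-\tau^{-1})$. Altogether $M\le C\omega^2$ for large $n$.

\textbf{Step 3: accuracy.}
By \eqref{eq:db}, the loss on $\tau>n^{-1/3}$ is at most $\KL(\mu^a_\tau\|\pi_\tau)$ at $\tau=n^{-1/3}$. Conditioning on $U$ bounds this by $\frac n4(3/n\tau)^2$, which tends to zero. It remains to show that $\cE(\tau)=O(1)$ for $\tau\le n^{-1/3}$.

Let $Z=(|\xi|^2-n)/\sqrt n$, whose moments are bounded uniformly in $n$. The derivative in $U$ of the joint log-density of $(U,y,x)$ is
\[
\Xi=\frac{\rho_a'(U)}{\rho_a(U)}+\frac\zeta{\sqrt\tau}+\frac{\psi'(U)\sqrt n\,Z}{2m(U)} .
\]
Since $\rho_a(\pm1)=0$, we have $\E[\Xi\mid y,x]=0$. Write the true score as $(\sigma^y,\sigma^x)$, so that $\sigma^y=\E[-\zeta/\sqrt\tau\mid y,x]$. Adding $(2m^2/D)\Xi$ inside this expectation gives
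\[
\sigma^y=\E\Big[-\frac{n\psi'^2\sqrt\tau\,\zeta}D+\frac{m^2\psi'(U)\sqrt n\,Z}{m(U)D}+\frac{2m^2}D\,\frac{\rho_a'(U)}{\rho_a(U)}\ \Big|\ y,x\Big].
\]
On the other hand,
\[
w=\frac{m(U)Z}{\sqrt n}+\psi(U)-\psi(y)=\frac{m(U)Z}{\sqrt n}-\psi'\sqrt\tau\,\zeta+O(\tau\zeta^2),
\]
and $m^2\psi'(U)/m(U)-\psi'\,m(U)=O(m\sqrt\tau|\zeta|)$. Since $m\ge1+r$ and $D\ge2m^2$, it follows that
\[
\sigma^y=\frac{n\psi'w}D+\E[\mathcal R\mid y,x],\qquad\mathcal R=O\big(\zeta^2+|\zeta Z|+|\rho_a'/\rho_a|(U)\big).
\]
Both $\mathcal R$ and $\mathcal R|\xi|/\sqrt n$ are bounded in $L^2$, because $\rho_a$ has finite Fisher information and $U$ is independent of $\xi$.

Next, $\sigma^x=-nx\,\E[1/m(U)\mid y,x]$. We use the expansion $1/m(U)=1/m-\psi'\cdot(U-y)/m^2+O(\tau\zeta^2/m^2)$, the identity $\E[U-y\mid y,x]=\tau\sigma^y$, and the bound $|x|\le\sqrt{3m/n}\,|\xi|$. Up to errors that are $O(1)$ in $L^2$, they give
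\[
\sigma^x=-\frac{nx}m+\frac{r\psi'x}{m^2}\cdot\frac{n\psi'w}D=-\frac{nx}m+\frac{nxw}{m^2}-\frac{2nxw}D .
\]
On the event $|w|\le\nu$ no truncation is active, and
\[
S_\tau=\Big(\frac{n\psi'w}D,\ -\frac{nx}{m+w}-\frac{2nxw}D\Big).
\]
This agrees with the main terms above up to $O(n|x|w^2/m^3)$. That remainder is $O(1)$ in $L^2$, because $w/m=O((|Z|+|\zeta|)/\sqrt n)$. The same estimate shows that the event $|w|>\nu$ has probability smaller than any power of $1/n$. Both $S_\tau$ and the main terms have $L^4$ norms polynomial in $n$, so this event contributes $o(1)$. Hence $\cE(\tau)=O(1)$.

\textbf{Step 4: sliding along the curve.}
Let $a=\varepsilon/2$ and use the estimator built for $\mu^a$. We have $\mu^0\le e^2\mu^a$ and $\KL(\mu^0\|\mu^a)=\log\E_{\rho_0}e^{aU}\le a^2/2$. By \eqref{eq:db} and Step 3, the loss of this estimator for the data $\mu^0$ is at most $a^2+o(1)$. Let $q_0=\mu^0(\cdot\mid B_3)$ and $R=3$. Since $\mu^0(B_3)\to1$, \eqref{eq:trunc} gives $\cL(0)\le2a^2+o(1)\le\varepsilon^2$.

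By \eqref{eq:girs}, $\KL(\mu^a\|p_0)\to0$. The map $(y,x)\mapsto(y,|x|)$ is 1-Lipschitz. As $n\to\infty$, the images of $q_0$ and $\Pi p_0$ under it converge to $\Gamma\rho_0$ and $\Gamma\rho_a$, where $\Gamma(u)=(u,\sqrt{\psi(u)})$. Thus
\[
\liminf_nW_2(q_0,\Pi p_0)\ge W_a:=W_2(\Gamma\rho_0,\Gamma\rho_a).
\]
Let $\lambda(u)$ be arc length along $\Gamma$. Using a tubular neighbourhood, choose a smooth compactly supported $F$ on $\R^2$ with $F(\Gamma(u))=\lambda(u)$ and $|\nabla F(\Gamma(u))|=1$ for $|u|\le1$. Taylor's formula along an optimal coupling gives
\[
a\,\mathrm{Cov}_{\rho_0}(U,\lambda(U))+O(a^2)=\int F\,d(\Gamma\rho_a-\Gamma\rho_0)\le W_a+O(W_a^2).
\]
The function $\lambda$ is increasing and gains at least $1$ over each period $2\pi/\omega$. So the covariance, which equals $\frac12\E(U-U')(\lambda(U)-\lambda(U'))$ for an independent copy $U'$, is at least $c\omega$. Hence $W_a\ge c\omega a$ for small $a$. Choose $\omega=c\sqrt\Lambda$ so that $M\le\Lambda$, then $n$ large, then $T$ large. \qed

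\subsection{Escaping trajectories: proof of (c)}
Let $q_0$ be uniform on $[-1,1]$, and put $k=\log\Lambda-2$ and $A=4\sqrt{\log k}$. For $\tau>1$ let $S_\tau=\sigma_\tau$, with $\ell=\tau^{-2}-\tau^{-1}$. For $\tau\le1$ let $\bar\sigma_\tau$ be the projection of $\sigma_\tau$ onto $[-A\tau^{-3/4},A\tau^{-3/4}]$, and set
\[
S_\tau(x)=\bar\sigma_\tau(x)+k(x-A)_+ .
\]
By log-concavity $\bar\sigma_\tau$ is nonincreasing, so we may take $\ell=k$. Then $l_2\le2k$ and $M\le\sqrt2\,e^{k+1}\le\Lambda$. The sampler converges as $\tau\downarrow0$ because $\int_0^1A\tau^{-3/4}d\tau=4A$ is finite.

Write $X_\tau=X_0+\sqrt\tau\,\xi$, so that $\sigma_\tau(X_\tau)=-\E[\xi\mid X_\tau]/\sqrt\tau$. Jensen's inequality gives
\[
\frac12\int\cE^2\le\int_0^1\frac{\E(|\xi|-A\tau^{-1/4})_+^2}\tau\,d\tau+k^2\,\E(|\xi|+1-A)_+^2\le Ck^2e^{-A^2/4}=\frac C{k^2}.
\]
Hence $\cL(0)\le1/\log\Lambda$ for large $\Lambda$ and $T$.

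For large $T$, the sampler is at least $7A$ at noise level $1$ with probability at least $e^{-CA^2}=k^{-C}$. Independently, with probability at least $\frac12$, the increment of its driving Brownian motion stays above $-A$ during the remaining unit of time. On these two events, its position $Y_s$ after a further time $s\le1$ satisfies
\[
Y_s-A\ge A+k\int_0^s(Y_r-A)_+\,dr .
\]
Therefore $Y_1\ge Ae^k$. Since $q_0$ lives on $[-1,1]$, we conclude that $W_2(q_0,p_0)\ge k^{-C}(e^k-1)\ge\Lambda(\log\Lambda)^{-C}$. \qed

\end{document}
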